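# When do the confident sets of cautious active clustering converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious active clustering keeps the points at which a sum of squared localized Hermite kernels exceeds a fraction $\Theta$ of its maximum, and treats the other points as uncertain. We ask whether this division settles down as the degree grows, for data from a detectable (Ahlfors regular) measure of dimension $\alpha$ in $\mathbb R^q$. If $\alpha$ is not an integer, there are always thresholds at which it does not. If $\alpha=q-1$, settling at almost every threshold forces the support to be rectifiable. Keeping every point at a single threshold near $1$ forces it to be uniformly rectifiable, with finitely many components. Both conclusions fail for every integer $1\le\alpha\le q-2$: we construct a purely unrectifiable measure whose whole support is eventually confident at every threshold below $1$. The result in codimension one is a form of Preiss's density theorem in which the normalization is unknown and may oscillate.

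## 1 Introduction

This paper studies how the geometry of the data governs the thresholding step in the algorithm of Cloninger and Mhaskar [3]. Section 1.1 poses the question. Section 1.2 recalls a theorem that suggests an answer, and Section 1.3 explains why that answer can be only partly right. Earlier work is discussed in Section 1.4, and Section 1.5 describes the rest of the paper.

### 1.1 Confident and uncertain points

Let $\mathcal C=\{x_1,\dots,x_M\}$ be sampled from a probability measure $\mu$ on $\mathbb R^q$. With a localized Hermite kernel $\Phi_n$, the algorithm of [3] forms the set
$$
\mathcal G_n(\Theta,\mathcal C)=\Big\{x:\ \sum_{j}\Phi_n(x,x_j)^2\ge\Theta\max_k\sum_j\Phi_n(x_k,x_j)^2\Big\}.\tag{1.1}
$$
Its points are called *confident*. They are grouped into clusters, and one label is requested per cluster. The algorithm then increases $n$, and raises $\Theta$ whenever a cluster contains conflicting labels.

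For small $\Theta$, the whole support of a detectable measure is confident [3, Theorem 3.1]. The purpose of raising $\Theta$, however, is to discard some points, and the theorem does not cover this range. It is natural to ask:

*Does a point eventually become confident or uncertain for good? And what does it say about the data if no point is discarded even when $\Theta$ is close to $1$?*

### 1.2 Motivation for our approach

The sum in (1.1) is a smoothed count of the mass within distance about $1/n$ of $x$. For exact counts, convergence is a strong condition.

**Theorem 1.1** (Marstrand [11], Preiss [15]). *Let $\mu\ne0$ be a Radon measure on $\mathbb R^q$. If $r^{-\alpha}\mu(B(x,r))$ has a positive finite limit as $r\to0$ for $\mu$-almost every $x$, then $\alpha$ is an integer and $\mu$ is carried by countably many $C^1$ manifolds of dimension $\alpha$.*

One might therefore guess that the confident sets settle only for data that lie on manifolds in this weak sense.

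### 1.3 Normalization by the maximum

The rule (1.1) compares points with one another, and never with a power of $n$. An oscillation that occurs at all points simultaneously is invisible to it.

**Example 1.1.** Let $\lambda_\rho$ be length measure on the stack of circles
$$
\{u\in\mathbb R^2:|u|=\rho\}\times2\pi\rho\,\mathbb Z\subset\mathbb R^3.
$$
The isometries of this set act transitively on it, so all its points look alike. At scales far above and far below $\rho$, it looks like a line of unit density. Thus a curve can be broken into small circles without favoring any point or changing the density, and the operation can be repeated. ∎

To prove that no such device exists in codimension one, we must overcome three difficulties.

1. The maximum in (1.1) need not be asymptotic to a multiple of a power of $n$.
2. The kernel $\Phi_n^2$ is not a decreasing function of the distance, and no Tauberian condition is assumed for it.
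3. The limiting measures allowed by the hypothesis need not be flat or uniform. They include pairs of parallel hyperplanes.

### 1.4 Relation to prior work

Mhaskar and O'Dowd [13] extend the support estimates of [3] to metric spaces. Density clustering for singular measures is studied in [16], and on manifolds in [1]. The sampling error of kernel estimators for singular measures is bounded in [7], and Kendrick [6] proves convergence of a kernel estimator on rectifiable sets. We deduce geometry from convergence, which is the opposite direction.

The closest results are Theorem 1.1 and its descendants. Chousionis, Garnett, Le and Tolsa [2] characterize uniform rectifiability using balls and the kernels $e^{-|x|^{2N}}$ and $(1+|x|^2)^{-a}$. Related criteria are due to Tolsa and Toro [17] and Le [10]. These criteria all use the normalization $r^\alpha$. Preiss [15] also studies other normalizations $g(r)$, chiefly when $g(tr)/g(r)$ converges. We assume no such regularity, and we find exactly the dimensions in which it is unnecessary for detectable measures.

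Several ideas below are borrowed. Integrality of the dimension through uniformly distributed measures is due to Kirchheim and Preiss [8]. Lemma 5.2 exploits the fact, used in [2], that two points are indistinguishable at large scales. The Gaussian moments in Lemma 5.3 come from [9, 15]. Proving rectifiability by showing that a set has no holes, and hence has large projections, goes back to Marstrand and Mattila (see [12, Chapter 16]). Lemma 5.6 is close in spirit to the criteria of David and Semmes [4] involving unions of planes and exterior convexity. Our counterexample resembles Antoine's necklace, with unlinked rings.

### 1.5 Outline

Section 2 fixes the notation, and Section 3 states the theorems. Section 4 transfers them to finite samples. The proofs occupy Section 5, except for one kernel computation in Appendix A.

## 2 Notation and definitions

We write $B(x,r)$ for the closed Euclidean ball, $d_E(x)$ for the distance from $x$ to $E$, and $\mathcal H^\alpha$ for Hausdorff measure. For a unit vector $e$, the orthogonal projection onto $e^\perp$ is $\pi_e$.

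### 2.1 Measures

**Definition 2.1** ([3]). A probability measure $\mu$ with compact support $\Sigma\subset\mathbb R^q$ is **detectable**, of dimension $\alpha$, if there are $C_1,C_2,r_0>0$ such that
$$
\mu(B(x,r))\le C_2r^\alpha\quad(x\in\mathbb R^q,\ r>0),\qquad \mu(B(x,r))\ge C_1r^\alpha\quad(x\in\Sigma,\ 0<r\le r_0).\tag{2.1}
$$

Using cubes, as in [3], changes only the constants. Such a measure is comparable to $\mathcal H^\alpha|_\Sigma$.

Let $\alpha$ be an integer. A set is *rectifiable* if countably many $C^1$ manifolds of dimension $\alpha$ cover it up to an $\mathcal H^\alpha$-null set. It is *purely unrectifiable* if all its rectifiable subsets are null. The set $\Sigma$ has *big pieces of Lipschitz graphs* if a fixed fraction of the mass of every ball centered on $\Sigma$ lies on a rotated Lipschitz graph, with a fixed Lipschitz constant. This implies uniform rectifiability in the sense of [4].

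**Constant convention.** The letters $c,c_1,\dots$ stand for positive constants determined by $q,\alpha,C_1,C_2$ and the kernel. They may change from one occurrence to the next.

### 2.2 Localized kernel

Fix a $C^\infty$ function $H:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. With the orthonormal Hermite functions $\psi_k$, $k\in\mathbb Z_+^q$, put
$$
\Phi_n(x,y)=\sum_kH\Big(\frac{\sqrt{|k|_1}}n\Big)\psi_k(x)\psi_k(y),\qquad P_n(x)=\int\Phi_n(x,y)^2\,d\mu(y).
$$
The population version of (1.1) is given by
$$
I_n=\max_\Sigma P_n,\qquad R_n=P_n/I_n,\qquad\mathcal G_n(\Theta)=\{x:R_n(x)\ge\Theta\}.
$$

### 2.3 Stability

For $x\in\Sigma$, let
$$
\operatorname{osc}(x)=\limsup_{n\to\infty}R_n(x)-\liminf_{n\to\infty}R_n(x).
$$
This is the length of the interval of thresholds $\Theta$ at which $x$ enters and leaves $\mathcal G_n(\Theta)$ infinitely often.

**Definition 2.2.** The measure $\mu$ is **stable** if $\operatorname{osc}=0$ $\mu$-almost everywhere.

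By Fubini's theorem, this means that at almost every threshold, almost every point changes its status only finitely often.

## 3 Main theorems

Our first theorem shows that in codimension one, comparing points with one another is enough to detect manifold structure.

**Theorem 3.1.** *Let $q\ge2$, and let $\mu$ be detectable with $\alpha=q-1$. There is $\varepsilon>0$, depending only on $q,H,C_1,C_2$, with the following properties.*

*(a) The set $\{x\in\Sigma:\operatorname{osc}(x)<\varepsilon\}$ is rectifiable.*

*(b) The measure $\mu$ is stable if and only if $\Sigma$ is rectifiable and $n^{\alpha-2q}I_n$ converges.*

*(c) If $\Sigma\subseteq\mathcal G_n(\Theta)$ for one $\Theta>1-\varepsilon$ and all large $n$, then $\Sigma$ has big pieces of Lipschitz graphs and only finitely many connected components.*

All three statements fail in every smaller positive integer dimension.

**Theorem 3.2.** *Let $\alpha$ be an integer with $1\le\alpha\le q-2$. There is a detectable measure of dimension $\alpha$ whose support is purely unrectifiable and has uncountably many components, and for which $R_n\to1$ uniformly on $\Sigma$, whatever the filter $H$.*

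In fractional dimensions there are no stable measures, and the instability is visible in every sufficiently long range of degrees.

**Theorem 3.3.** *Let $\mu$ be detectable with $\alpha\notin\mathbb Z$. There are $\varepsilon>0$ and $\Lambda>1$, depending only on $q,\alpha,H,C_1,C_2$, with the following properties.*

*(a) We have $\operatorname{osc}\ge\varepsilon$ $\mu$-almost everywhere.*

*(b) For every large $n$ there is an integer $m\in[n,\Lambda n]$ such that*
$$
\int_0^1\mu\big(\mathcal G_n(\Theta)\,\triangle\,\mathcal G_m(\Theta)\big)\,d\Theta\ge\varepsilon.
$$

**Example 3.1.** The natural measure on the four-corner Cantor set in the plane is detectable with $\alpha=1$, and its support is purely unrectifiable. By Theorem 3.1(a) and Fubini's theorem, there is a threshold at which a set of measure at least $\varepsilon$ changes status infinitely often. Theorem 3.3 gives the same conclusion for the Sierpiński carpet. ∎

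**Remark 3.1.** In the remaining dimensions $0$ and $q$, every detectable measure is stable, by Lemma 5.1. If $\mu=\sum a_k\delta_{y_k}$, then $R_n(y_k)\to a_k/\max_ja_j$. If $d\mu=f\,dx$, then $R_n\to f/\|f\|_\infty$ at the Lebesgue points of $f$ in $\Sigma$. ∎

The proof of Theorem 3.1 also gives a statement free of kernels.

**Corollary 3.1.** *Let $\mu$ be detectable with $\alpha=q-1\ge1$, and let $g$ be any positive function. If $\mu(B(x,r))/g(r)$ has a positive finite limit as $r\to0$ for $\mu$-almost every $x$, then $\Sigma$ is rectifiable.*

## 4 Algorithmic considerations

The theorems apply to the sets that the algorithm actually computes. Write (1.1) as $\{\widehat R_n\ge\Theta\}$, where $\widehat R_n$ is the sum divided by its maximum over the sample.

**Proposition 4.1.** *Let $\mu$ be detectable. Suppose that $M_n$ independent samples are used at degree $n$, where $M_n/(n^\alpha\log n)\to\infty$. Then $\max_\Sigma|\widehat R_n-R_n|\to0$ almost surely.*

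Thus more data will not remove the oscillation. Outside the range of thresholds in [3, Theorem 3.1], confidence at one level need not be inherited by later levels.

Theorems 3.1(c) and 3.2 also bear on the number of labels. Suppose that nothing is discarded at a threshold near $1$. In codimension one, the number of separated clusters into which $\Sigma$ can be split stays bounded as the separation tends to $0$. In higher codimension it can tend to infinity.

Finally, the condition on $I_n$ in Theorem 3.1(b) comes from the use of a maximum. If $I_n$ is replaced by the mean $\int P_n\,d\mu$, stability in codimension one becomes equivalent to rectifiability (Remark 5.1).

## 5 Proofs

Section 5.1 lists the results that we quote. Section 5.2 shows that a measure with nearly constant kernel averages is close to one of a few models, and that a set close to these models has large projections. The theorems are deduced in Section 5.3.

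### 5.1 Background

By [3, Propositions 6.1 and 6.2], for a fixed $S>q$,
$$
\Phi_n(x,y)^2\le\frac{c\,n^{2q}}{\max(1,n|x-y|)^S},\qquad|\nabla_x\Phi_n(x,y)^2|\le c\,n^{2q+1}.\tag{5.1}
$$

The *blow-ups* of $\mu$ are the measures $\mu_{x,r}(E)=r^{-\alpha}\mu(x+rE)$. A nonzero Radon measure $\nu$ is *uniformly distributed* if, for each $r$, the value $\nu(B(x,r))$ is the same for all $x\in\operatorname{supp}\nu$. By a *cone* we mean a congruent copy of
$$
\{(u,v,\zeta)\in\mathbb R^3\times\mathbb R\times\mathbb R^{q-4}:|u|=|v|\},\qquad q\ge4.
$$

**Proposition 5.1.**

*(a)* [8] *If $\nu$ is uniformly distributed, its support is the common zero set of a family of real analytic functions on $\mathbb R^q$. Moreover, $\nu$ is a multiple of $\mathcal H^k|_{\operatorname{supp}\nu}$ for an integer $k$.*

*(b)* [9] *If $\nu(B(x,r))=ar^{q-1}$ for a fixed $a>0$, all $x\in\operatorname{supp}\nu\neq\emptyset$ and all $r>0$, then $\operatorname{supp}\nu$ is a hyperplane or a cone.*

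**Proposition 5.2.** *Let $\mu$ be detectable, with $\alpha$ a positive integer.*

*(a)* [5, Chapter 4], [12, Chapter 16] *At almost every point $x$ of a rectifiable Borel subset of $\Sigma$, the blow-ups $\mu_{x,r}$ converge weakly as $r\to0$ to a positive multiple of $\mathcal H^\alpha$ on an $\alpha$-plane.*

*(b)* (Besicovitch–Federer [12, Theorem 18.1]) *If $\alpha=q-1$ and $E\subseteq\Sigma$ is compact and purely unrectifiable, then $\mathcal H^\alpha(\pi_eE)=0$ for almost every $e$.*

*(c)* (Orponen [14]) *Let $\alpha=q-1$ and $a>0$. Suppose that for all $x\in\Sigma$ and $0<s<\operatorname{diam}\Sigma$, we have $\mathcal H^\alpha(\pi_e(\Sigma\cap B(x,s)))\ge as^\alpha$ for all $e$ in some spherical cap of radius $a$. Then $\Sigma$ has big pieces of Lipschitz graphs.*

### 5.2 Preparatory results

Define
$$
\phi(u)=(2\pi)^{-q}\int H(|\xi|/\sqrt2)\,e^{i\xi\cdot u}\,d\xi,\qquad K(|u|)=\phi(u)^2.
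$$
Then $K(|u|)$ is a nonnegative Schwartz function, and $K(0)>0$. Put
$$
D_\nu(x,r)=r^{-\alpha}\int K\Big(\frac{|x-y|}r\Big)d\nu(y),\qquad D=D_\mu,\qquad h(r)=\max_{x\in\Sigma}D(x,r),\qquad R=D/h.
$$
Summing (2.1) over dyadic annuli gives
$$
c\le D\le c_1\ \text{ on }\Sigma\times(0,r_0],\qquad|\nabla_xD|+|\partial_rD|\le c_1/r\ \text{ everywhere}.\tag{5.2}
$$

**Lemma 5.1.** *Uniformly for $x\in\Sigma$, as $n\to\infty$ and $r\to0$,*
$$
n^{\alpha-2q}P_n(x)=D(x,1/n)+o(1),\qquad R(x,r)=R_{\lfloor1/r\rfloor}(x)+o(1).
$$

*Proof.* Split both integrals at $|x-y|=L/n$. By (5.1) and (2.1), the outer parts are at most $cL^{\alpha-S}$. For fixed $L$, the inner parts differ by $o(1)$, by (A.1) and the bound $n^\alpha\mu(B(x,L/n))\le C_2L^\alpha$. This proves the first claim. The second follows from the first and (5.2). ∎

Let $\mathcal M$ be the class of measures $\nu$ with $0\in\operatorname{supp}\nu$ that satisfy (2.1) for all radii, with $\operatorname{supp}\nu$ in place of $\Sigma$. Consider a sequence of measures whose supports contain $0$ and which satisfy (2.1) with $r_0\to\infty$. By the upper bound, a subsequence converges weakly to some $\nu$, and the kernel averages converge locally uniformly to $D_\nu$. By the lower bound, $\nu\in\mathcal M$, and the distance functions of the supports converge locally uniformly to $d_{\operatorname{supp}\nu}$. We refer to these facts as *compactness*.

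**Lemma 5.2.** *Let $\alpha>0$ and $\nu\in\mathcal M$. If $D_\nu(\cdot,r)$ is constant on $\operatorname{supp}\nu$ for every $r>0$, then $\nu$ is uniformly distributed and $\alpha$ is an integer.*

*Proof.* Fix $x,x'\in\operatorname{supp}\nu$. Put $a=|x-x'|$, $N(s)=\nu(B(x,s))$ and $\Delta(s)=N(s)-\nu(B(x',s))$. Integration by parts turns the hypothesis into
$$
\int_0^\infty K'(t)\Delta(rt)\,dt=0,\qquad r>0.\tag{5.3}
$$
We have $|\Delta(s)|\le C_2s^\alpha$. For $s>a$ we also have $|\Delta(s)|\le N(s+a)-N(s-a)$, so that
$$
\int_L^{2L}|\Delta(s)|\,ds\le2aN(2L+a)\le caL^\alpha,\qquad L>a.
$$
This gains one power of $L$ over the first bound. Hence $\widetilde\Delta(z)=\int_0^\infty\Delta(s)s^{-z-1}ds$ converges absolutely, and is analytic, in the strip $\alpha-1<\operatorname{Re}z<\alpha$.

Let $z$ be real, with $\max(0,\alpha-1)<z<\alpha$. Integrating (5.3) against $r^{-z-1}dr$ gives
$$
0=\widetilde\Delta(z)\int_0^\infty K'(t)t^z\,dt=-z\,\widetilde\Delta(z)\int_0^\infty K(t)t^{z-1}dt.
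$$
The last integral is positive. So $\widetilde\Delta$ vanishes on an interval, and therefore on the strip. Uniqueness of the Mellin transform and right continuity give $\Delta\equiv0$. Proposition 5.1(a) and (2.1) now show that $\alpha=k$. ∎

A **model** is a hyperplane, a union of two parallel hyperplanes, or a cone.

**Lemma 5.3.** *If $\alpha=q-1\ge1$ and $\nu\in\mathcal M$ is uniformly distributed, then $T=\operatorname{supp}\nu$ is a model.*

*Proof.* We first place $T$ in a quadric. The function $Z(s)=\int e^{-s|y|^2}d\nu(y)$ is comparable to $s^{-\alpha/2}$. Let $\mathbb E_s$ denote expectation under $e^{-s|y|^2}d\nu(y)/Z(s)$. For $x\in T$, uniform distribution gives $\mathbb E_se^{2s\,x\cdot y}=e^{s|x|^2}$. For fixed $x$ and $s\to0$ we have $\mathbb E_s[|y|^3e^{2s|x||y|}]=O(s^{-3/2})$, so Taylor's formula yields
$$
2x\cdot b_s+x\cdot Q_sx=|x|^2+O(s^{1/2}),\qquad b_s=\mathbb E_sy,\quad Q_s=2s\,\mathbb E_s[yy^{\mathsf T}].
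$$
Average this over $s\in[L^{-2},L^{-1}]$ with respect to $ds/(s\log L)$, and let $L\to\infty$.

The averages of $Q_s$ are positive semidefinite. Since $\operatorname{tr}Q_s=-2sZ'(s)/Z(s)$, their traces tend to $\alpha$. The averages of $b_s$ lie in the span of $T$ and have bounded inner product with each $x\in T$, so they are bounded. Passing to a subsequence, we obtain a symmetric matrix $A$ and a vector $b$ such that
$$
x\cdot Ax=2b\cdot x\quad(x\in T),\qquad\operatorname{tr}A=q-\alpha=1.\tag{5.4}
$$

Suppose first that $Ax$ is unbounded on $T$. Choose $x_j\in T$ such that $|Ax_j-b|\to\infty$ and the directions of $Ax_j-b$ converge to $e$. By compactness, we may assume that $\nu(x_j+\cdot)\to\nu'\in\mathcal M$. Testing with continuous radial functions shows that $\nu'$ is uniformly distributed, with the same ball masses as $\nu$.

If $x_j+y\in T$, then $y\cdot Ay+2(Ax_j-b)\cdot y=0$ by (5.4). Hence $\operatorname{supp}\nu'\subseteq e^\perp$. This support has positive $\mathcal H^\alpha$ measure, so by Proposition 5.1(a) it is all of $e^\perp$, and $\nu'$ is a multiple of $\mathcal H^\alpha|_{e^\perp}$. Thus the ball masses of $\nu$ are proportional to $r^\alpha$, and Proposition 5.1(b) applies.

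Suppose next that $Ax$ is bounded on $T$. The set $T$ cannot lie within bounded distance of a subspace of dimension less than $\alpha$, since that would give $\nu(B(0,r))=O(r^{\alpha-1})$ as $r\to\infty$. Hence $A$ has rank one, and $A=ee^{\mathsf T}$ for a unit vector $e$. By (5.4), both $e\cdot x$ and $b\cdot x$ are bounded on $T$, so the same reasoning gives $b=\beta e$.

Therefore $T$ lies in the hyperplanes $e\cdot x=0$ and $e\cdot x=2\beta$. Any of these that meets $T$ does so in positive measure, and so lies in $T$ by analyticity. ∎

We say that two sets $E,T$ are **$\tau$-close in $B(x,r)$** if $|d_E-d_T|\le\tau r$ on that ball. From now on, $\eta=10^{-5}$.

**Lemma 5.4.** *Let $T$ be a model, and let $V$ be a component of its complement.*

*(a) Any $z,z'\in V$ are joined by a path of length at most $3|z-z'|$ on which $d_T\ge\min(d_T(z),d_T(z'))$.*

*(b) If $d_T\ge\rho$ at some point of $V$, then every point of $V$ is within $2\rho$ of a point of $V$ where $d_T\ge\rho$.*

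*(c) If $T$ is a hyperplane or a cone, any $z,z'\in T$ are joined in $T$ by a path of length at most $3|z-z'|$.*

*(d) There is an absolute constant $\kappa\in(0,1)$ with this property. For $x\in T$ and $s>0$, there are $x'\in T$ and $r\ge\kappa s$ such that $B(x',4r)\subseteq B(x,s)$ and $T$ is $(\eta/4)$-close to a hyperplane in $B(x',2r)$.*

*Proof.* For the cone, $d_T=\big||u|-|v|\big|/\sqrt2$.

(a) The function $d_T$ is concave on a half-space, on a slab, and on the components $\{\pm v>|u|\}$. There a segment will do. In $\{|u|>|v|\}$, assume that $|u|\le|u'|$. First rotate $u$ into the direction of $u'$. This preserves $d_T$ and uses length at most $\frac\pi2|u-u'|$. Then follow the segment to $z'$. It has length at most $|z-z'|$, and $d_T$ is concave along it.

(b) In a half-space or slab, move along the normal. For the cone, increase the larger of $|u|$ and $|v|$ by $\sqrt2\rho$.

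(c) For a cone with $vv'\ge0$, use the rotation and segment from (a). If $vv'<0$, pass through $(0,0,\zeta)$ and $(0,0,\zeta')$.

(d) Consider two hyperplanes at distance $a\ge0$. Take $x'=x$, with $r=s/4$ if $a\le\eta s/8$ and $r=\eta s/32$ otherwise. For a cone, move along a generator to a point $x'\in B(x,s/2)$ at distance at least $s/2$ from $\{u=v=0\}$. The second derivatives of $|u|-|v|$ are $O(1/s)$ on $B(x',s/4)$. Use the tangent hyperplane at $x'$, and let $r$ be a small multiple of $\eta s$. ∎

Put $\eta'=\kappa\eta/2$. For $x\in\Sigma$, call the pair $(x,r)$ **$\delta$-level** if $r\le\delta r_0$ and
$$
|D(y,s)-D(x,s)|\le\delta\qquad\text{whenever }y\in\Sigma,\ |y-x|<r/\delta,\ \delta r\le s\le r/\delta.
$$
For fixed $r$, this is a closed condition on $x$.

**Lemma 5.5.** *Let $\alpha>0$. There is $\delta\in(0,1)$, depending only on $q,\alpha,K,C_1,C_2$, such that the following hold whenever $(x,r)$ is $\delta$-level.*

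*(a) The dimension $\alpha$ is an integer.*

*(b) If $\alpha=q-1$, then $\Sigma$ is $\eta'$-close in $B(x,r)$ to a model containing $x$.*

*(c) If in addition $|D(x,s)-D(x,r)|\le\delta$ for $\delta r\le s\le r/\delta$, the model can be taken to be a hyperplane or a cone.*

*Proof.* Otherwise there are counterexamples $(\mu_j,x_j,r_j)$ to one of the statements, with $\delta_j\to0$. By compactness, a subsequence of the blow-ups $(\mu_j)_{x_j,r_j}$ converges to some $\nu\in\mathcal M$ satisfying the hypothesis of Lemma 5.2. That lemma proves (a). Lemma 5.3 and the convergence of the distance functions prove (b).

In case (c), $D_\nu(0,s)$ is also independent of $s$. This excludes a multiple of $\mathcal H^\alpha$ on two hyperplanes, for which the limit of $D_\nu(0,s)$ as $s\to\infty$ is twice its limit as $s\to0$. ∎

The next lemma is the main geometric step. A sheet of $\Sigma$ may split in two at any number of scales, but it cannot open a passage from one side to the other.

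**Lemma 5.6.** *Let $E\subseteq\Sigma$ be compact and $x_0\in E$. Suppose that $\Sigma$ is $\eta$-close to a hyperplane $W$ in $B(x_0,r)$, and $\eta$-close to a model in $B(x,s)$ for all $x\in E$ and $0<s\le r$. Let $J\subset B(x_0,r/2)$ be a segment whose endpoints $p^\pm$ lie on opposite sides of $W$, at distance at least $r/8$ from it. Then $J$ meets $E\cup Y$, where*
$$
Y=\{p:d_E(p)>2d_\Sigma(p)\}.
$$

*Proof.* Suppose not, so that
$$
0<d_E\le2d_\Sigma\quad\text{on }J.\tag{5.5}
$$
Put $\rho_k=10^{-k-3}r$. A *$k$-path* is a path on which $d_\Sigma\ge\rho_k/2$.

Let $U_0$ consist of the points of $B(x_0,r)$ that lie on the same side of $W$ as $p^+$ and have $d_\Sigma\ge\rho_0$. Let $U_{k+1}$ consist of the points with $d_\Sigma\ge\rho_{k+1}$ that are joined to $U_k$ by a $(k+1)$-path of length at most $12\rho_k$. Then $p^+\in U_0\subseteq U_1\subseteq\cdots$. Each $U_k$ lies within $14\rho_0$ of $U_0$, so no $U_k$ contains $p^-$.

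We prove the following statement by induction.

> $(\mathrm P_k)$ Let $z\in U_k$, $d_J(z)\le14\rho_k$ and $d_\Sigma(z')\ge\rho_k$. If a $k$-path of length at most $70\rho_k$ joins $z$ to $z'$, then $z'\in U_k$.

For $k=0$, the path stays in $B(x_0,r)$, where $|d_\Sigma-d_W|\le\rho_0/100$. Hence it cannot cross $W$, and $(\mathrm P_0)$ holds.

Assume $(\mathrm P_k)$, and let $z,z'$ be as in $(\mathrm P_{k+1})$. Let $w\in U_k$ be a point to which $z$ is joined in the definition of $U_{k+1}$, and let $p\in J$ be nearest to $z$. Then
$$
|w-p|\le14\rho_k,\qquad|z'-p|\le9\rho_k,\qquad|w-z'|\le19\rho_k.
$$
If $d_\Sigma(p)\ge15\rho_k$, then $d_\Sigma\ge\rho_k$ on the segment $[w,z']$. In this case $(\mathrm P_k)$ gives $z'\in U_k\subseteq U_{k+1}$.

Otherwise, (5.5) gives $x\in E$ with $|x-p|\le30\rho_k$. The hypothesis in $B(x,1000\rho_k)$ provides a model $T$ with
$$
|d_\Sigma-d_T|\le\rho_k/100\quad\text{on }B(p,200\rho_k).\tag{5.6}
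$$
When $k=0$, we take $T=W$, which also satisfies (5.6). All the paths below lie in this ball. By (5.6), a $(k+1)$-path in the ball misses $T$. So $w,z,z'$ lie in one component $V$ of the complement of $T$.

We claim that $d_T\ge2\rho_k$ somewhere in $V$. For $k=0$ this is clear, since $V$ is a half-space. For $k\ge1$, a $k$-path of length at most $120\rho_k$ joins $w$ to a point of $U_{k-1}$. That point lies in $V$ and has $d_\Sigma\ge10\rho_k$, which proves the claim.

Lemma 5.4(b) now gives $w'\in V$ with $d_T(w')\ge2\rho_k$ and $|w'-z'|\le4\rho_k$. In particular, $d_\Sigma(w')\ge\rho_k$ and $|w-w'|\le23\rho_k$. By Lemma 5.4(a) and (5.6), a $k$-path of length at most $69\rho_k$ joins $w$ to $w'$. Hence $w'\in U_k$ by $(\mathrm P_k)$.

In the same way, $z'$ is joined to $w'$ by a path of length at most $12\rho_k$ on which
$$
d_\Sigma\ge\rho_{k+1}-\rho_k/50\ge\rho_{k+1}/2.
$$
Thus $z'\in U_{k+1}$, and the induction is complete.

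Finally, by (5.5) we can choose $k$ such that $d_\Sigma\ge\rho_k$ on $J$. Applying $(\mathrm P_k)$ in short steps along $J$, starting from $p^+$, gives $p^-\in U_k$. This is a contradiction. ∎

**Lemma 5.7.** *Let $\alpha=q-1\ge1$, and let $\delta$ be as in Lemma 5.5. Let $E\subseteq\Sigma$ be compact, and suppose that $(y,t)$ is $\delta$-level for all $y\in E$ and $0<t\le s$. If $x\in E$ and $\mu(B(x,s)\setminus E)\le c_2s^\alpha$ with $c_2$ small enough, then*
$$
\mathcal H^\alpha\big(\pi_e(E\cap B(x,s))\big)\ge cs^\alpha
$$
*for all $e$ in a spherical cap of angular radius $1/10$.*

*Proof.* Take the model in $B(x,s)$ given by Lemma 5.5(b). Let $x'$, $r$ and the hyperplane $W$ be given by Lemma 5.4(d). Since $d_\Sigma(x')\le\eta's\le r/2$, we have $\mu(B(x',r))\ge C_1(\kappa s/2)^\alpha$. For small $c_2$, there is therefore a point $x_0\in E\cap B(x',r)$. On $B(x_0,r)$ we have $|d_\Sigma-d_W|\le\eta r/2+\eta's\le\eta r$, so Lemma 5.6 applies.

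Let $e$ make an angle of at most $1/10$ with the normal of $W$. For $v\perp e$ with $|v|\le r/20$, the segment $\{x_0+v+te:|t|\le r/3\}$ meets $E\cup Y$. With $Y'=Y\cap B(x_0,r/2)$, we obtain
$$
\mathcal H^\alpha\big(\pi_e(E\cap B(x,s))\big)\ge cr^\alpha-\mathcal H^\alpha(\pi_eY').\tag{5.7}
$$

For $p\in Y'$, let $y\in\Sigma$ be nearest to $p$, and put $t=d_E(y)$. Then $|p-y|<t\le r$ and $B(y,t/2)\subseteq B(x,s)\setminus E$. By the $5r$-covering theorem, we can select disjoint balls $B(y_i,t_i)$ of this kind whose fivefold enlargements cover $Y'$. Hence
$$
\mathcal H^\alpha(\pi_eY')\le c\sum_it_i^\alpha\le c_1\mu(B(x,s)\setminus E).
$$
Since $r\ge\kappa s$, the lemma follows from (5.7). ∎

### 5.3 Proofs of the main theorems

Let $\delta$ be as in Lemma 5.5. Using (5.2), choose $\varepsilon>0$ such that $\varepsilon h(r)\le\delta/4$ for $r\le r_0$.

**Lemma 5.8.** *For $\mu$-almost every $x$ with $\operatorname{osc}(x)<\varepsilon$, the pair $(x,r)$ is $\delta$-level for all small $r$.*

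*Proof.* By Lemma 5.1, these points are covered by the countably many closed sets
$$
F=\{x\in\Sigma:a\le R(x,s)\le a+\varepsilon\text{ for }0<s\le1/m\},\qquad a\in\mathbb Q,\ m\in\mathbb N.
$$
Almost every $x\in F$ is a $\mu$-density point of $F$. At such a point, (2.1) shows that $d_F=o(r)$ uniformly on $\Sigma\cap B(x,r/\delta)$. For $y$ in this set and $\delta r\le s\le r/\delta$, (5.2) gives
$$
|D(y,s)-D(x,s)|\le c\,d_F(y)/s+\varepsilon h(s)\le o(1)+\delta/4.\qquad∎
$$

**Proof of Theorem 3.1.** (a) By Lemma 5.8, it suffices to prove that each closed set
$$
L_m=\{x\in\Sigma:(x,r)\text{ is }\delta\text{-level for all }0<r\le1/m\}
$$
is rectifiable. If not, $L_m$ contains a compact, purely unrectifiable set $E$ of positive measure [12, Theorem 15.6]. Apply Lemma 5.7 at a density point of $E$, with $s$ small. The conclusion contradicts Proposition 5.2(b).

(b) If $\Sigma$ is rectifiable, Proposition 5.2(a) and the decay of $K$ show that $D(x,r)$ has a positive limit as $r\to0$, almost everywhere. By Lemma 5.1, $\mu$ is then stable exactly when $n^{\alpha-2q}I_n$ converges. Together with (a), this proves (b).

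(c) By Lemma 5.1, $1-\varepsilon<R(x,r)\le1$ for all $x\in\Sigma$ and all small $r$. Hence
$$
|D(x,r)-D(y,r)|\le\delta/4\qquad(x,y\in\Sigma,\ r\text{ small}).\tag{5.8}
$$
So Lemma 5.7 applies with $E=\Sigma$ at all small radii. Its conclusion extends to radii up to $\operatorname{diam}\Sigma$ with a smaller constant. Proposition 5.2(c) then gives big pieces of Lipschitz graphs.

By (a), $\Sigma$ is rectifiable, so $D(x^*,r)$ converges for some $x^*\in\Sigma$. Together with (5.8), this verifies the hypothesis of Lemma 5.5(c) for all $x\in\Sigma$ and all $r$ below some $r_1>0$.

Let $x,y\in\Sigma$ with $0<s=|x-y|<r_1/10$. In $B(x,10s)$, the set $\Sigma$ is $\eta$-close to a hyperplane or cone $T$. Join the points of $T$ nearest to $x$ and $y$ by the path of Lemma 5.4(c). This path stays in the ball, and hence within $10\eta s$ of $\Sigma$. So $x$ and $y$ are joined by a finite chain in $\Sigma$ with steps at most $s/2$.

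Repeating the argument gives chains with arbitrarily small steps. As $\Sigma$ is compact, $x$ and $y$ lie in the same component. Distinct components are thus at least $r_1/10$ apart, and there are finitely many. ∎

**Remark 5.1.** From Lemma 5.2 on, the proof of (a) uses only that $K(|u|)$ is a nonnegative Schwartz function with $K(0)>0$, and that $h$ is bounded above and below. It therefore applies to the Gaussian kernel. It also applies with $h(r)=\int D(x,r)\,d\mu(x)$. For rectifiable $\Sigma$ this mean converges, by dominated convergence, which proves the last assertion of Section 4. ∎

**Proof of Corollary 3.1.** Fix a point $x^*$ at which the limit exists and is positive and finite. Then $\mu(B(x,r))/\mu(B(x^*,r))$ converges for almost every $x$. For $K(t)=e^{-t^2}$,
$$
D(x,r)=r^{-\alpha}\int_0^\infty2te^{-t^2}\mu(B(x,rt))\,dt.
$$
By (2.1), $D(x,r)/D(x^*,r)$ has the same limit. Apply Remark 5.1 with $h=D(x^*,\cdot)$. ∎

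**Proof of Theorem 3.2.** By Lemma 5.1, it suffices to make $R(x,r)\to1$ uniformly on $\Sigma$. We construct the measure in $\mathbb R^{\alpha+2}\subseteq\mathbb R^q$, beginning with $\alpha=1$.

*Construction.* Let $\rho_0=1/(2\pi)$, $N_k=100+k$ and $\rho_{k+1}=\rho_k/N_k$. Generation $0$ is one circle of radius $\rho_0$ in $\mathbb R^3$. Each circle of generation $k$ has $N_k$ children. These are circles of radius $\rho_{k+1}$, centered at equally spaced points of the parent and lying in its normal planes. Every generation has total length $1$. Let $\mu_k$ be length measure on generation $k$.

Centers of siblings in generation $k$ are at least $6\rho_k$ apart. By induction, distinct circles of generation $k$ are at least $4\rho_k$ apart, and those with different parents are at least $3\rho_{k-1}$ apart.

Divide each parent into equal arcs centered at its children's centers, and wrap each arc around its child. This gives maps $f_k$ that carry Lebesgue measure on $[0,1)$ to $\mu_k$, with $|f_{k+1}-f_k|\le(\pi+1)\rho_{k+1}$. They converge to a map $f$ with
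$$
|f-f_k|\le5\rho_{k+1}.\tag{5.9}
$$
Let $\mu$ be the image of Lebesgue measure under $f$. By (5.9) and the separation of the circles, its support $\Sigma$ is a Cantor set.

Let $20\rho_{k+1}\le r\le20\rho_k$. A ball of radius $2r$ meets a bounded number of circles of generation $k$. A ball of radius $r/2$ centered on one of them contains length at least $cr$. Together with (5.9), this proves (2.1).

*Kernel averages.* Given small $r$, choose $k$ with $\sqrt{\rho_k\rho_{k+1}}\le r<\sqrt{\rho_{k-1}\rho_k}$. As $r\to0$, we have $\rho_{k+1}=o(r)$ and $r=o(\rho_{k-1})$. Any $x\in\Sigma$ is within $o(r)$ of a point $x'$ on a circle $\Gamma$ of generation $k$. By (5.9), replacing $\mu$ by $\mu_k$ moves mass by $o(r)$.

Fix $L$. For small $r$, every circle of generation $k$ that meets $B(x',Lr)$ has the same parent as $\Gamma$. A sibling whose center is at arc length $t$ from that of $\Gamma$ is at distance at least $t/\pi$ from $\Gamma$, so only $t\le\pi Lr$ matters.

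Straighten the parent along its tangent at the center of $\Gamma$, carrying the children rigidly. This fixes $\Gamma$ and moves each relevant circle by at most
$$
t(t+\rho_k)/\rho_{k-1}=o(r).
$$
Near $x'$, the result is a congruent copy $\lambda$ of the measure $\lambda_{\rho_k}$ in Example 1.1. The kernel integrals outside $B(x',Lr)$ are uniformly small for large $L$. Hence
$$
D(x,r)=D_\lambda(x',r)+o(1)\quad\text{uniformly for }x\in\Sigma.\tag{5.10}
$$
By transitivity, $D_\lambda(x',r)$ depends only on $r$. With (5.2), this gives $R\to1$ uniformly.

The same approximation with $r=\rho_k$ shows that at every $x\in\Sigma$, a sequence of blow-ups converges to a congruent copy of $\lambda_1$. This measure is not flat, so $\Sigma$ is purely unrectifiable by Proposition 5.2(a).

*The case $\alpha\ge2$.* Translate $\Sigma$ into $\{(t,z):1<t<2,\ z\in\mathbb R^2\}$. Let $\mu'$ be the normalized image of $t^{\alpha-1}\,d\omega\,d\mu(t,z)$ under
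$$
(\omega,t,z)\mapsto(t\omega,z)\in\mathbb R^\alpha\times\mathbb R^2,\qquad\omega\in S^{\alpha-1}.
$$
This map is bi-Lipschitz. So $\mu'$ is detectable of dimension $\alpha$, and its support has uncountably many components.

Near $(\omega_0,t_0,z_0)$, write $\omega=\exp_{\omega_0}(v/t_0)$ with $v\in\mathbb R^{\alpha-1}$. In the coordinates $(v,t,z)$, the map is an isometry to first order, and the measure is $(a+o(1))\,dv\,d\mu$. Here $a$ is the normalizing constant, and both statements are uniform in the base point. Integrating out $v$ gives
$$
D_{\mu'}\big((t_0\omega_0,z_0),r\big)=\frac ar\int K_1\Big(\frac{|(t_0,z_0)-y|}r\Big)d\mu(y)+o(1),\qquad K_1(s)=\int_{\mathbb R^{\alpha-1}}K\big(\sqrt{s^2+|v|^2}\big)\,dv.
$$
The proof of (5.10) applies to $K_1$, so again $R\to1$ uniformly. At every point, a sequence of blow-ups converges to a congruent copy of $a\,dv\otimes\lambda_1$. Thus the support is purely unrectifiable. ∎

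**Proof of Theorem 3.3.** By Lemma 5.5(a), no pair is $\delta$-level. Part (a) is then immediate from Lemma 5.8.

For (b), let $n$ be large and $r=\tau/n$, where $\tau\le\delta/2$ is a small constant. For each $x\in\Sigma$, there are $y\in\Sigma\cap B(x,r/\delta)$ and $s\in[\delta r,r/\delta]$ such that
$$
|R(y,s)-R(x,s)|>\delta/h(s)\ge4\varepsilon.
$$
By (5.2), we can fix $\tau$ so that $|R(y,1/n)-R(x,1/n)|\le c\tau/\delta\le\varepsilon$.

Put $G(z,t)=|R(z,t)-R(z,1/n)|$. Then $G\ge3\varepsilon/2$ at $(x,s)$ or at $(y,s)$. By (5.2), $G\ge\varepsilon$ within distance $cr$ of that pair. Therefore
$$
\int_{B(x,2r/\delta)}\int_{\delta r/2}^{2r/\delta}G(z,t)\,\frac{dt}t\,d\mu(z)\ge cr^\alpha.
$$
Integrate with respect to $d\mu(x)$, and use Fubini's theorem and (2.1). We find $t\in[\delta\tau/(2n),1/n]$ with $\int G(z,t)\,d\mu(z)\ge c$.

Take $m=\lfloor1/t\rfloor$ and $\Lambda=2/(\delta\tau)$. By Lemma 5.1, $\int|R_m-R_n|\,d\mu\ge c/2$ for large $n$. This integral equals the one in the theorem. Decreasing $\varepsilon$ completes the proof. ∎

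**Proof of Proposition 4.1.** Fix $\tau\in(0,1)$, and take a net in $\Sigma$ of mesh $n^{-\alpha-2}$ and polynomial size. At a net point $x$, the variables $n^{-2q}\Phi_n(x,x_j)^2$ lie in $[0,c]$ and have mean at most $cn^{-\alpha}$. By Bernstein's concentration inequality, their average is within $\tau n^{-\alpha}$ of its mean, except with probability $2\exp(-c\tau^2M_n/n^\alpha)$. Also, $B(x,\tau/n)$ contains a sample, except with probability $\exp(-C_1\tau^\alpha M_n/n^\alpha)$.

By the Borel–Cantelli lemma, almost surely both events hold at all net points for all large $n$. The gradient bound in (5.1) extends the first estimate to $\Sigma$. The second event, with Lemma 5.1 and (5.2), shows that the maximum of $P_n$ over the sample is at least $(1-c\tau-o(1))I_n$. Hence $\limsup_n\max_\Sigma|\widehat R_n-R_n|\le c\tau$. Let $\tau\to0$ along a sequence. ∎

## 6 Conclusions

The convergence of the confident sets is a geometric property of the data. It is automatic in dimensions $0$ and $q$, and impossible in fractional dimensions. In dimension $q-1$ it forces rectifiability. In dimensions $1$ through $q-2$, a purely unrectifiable measure can pass every threshold just as the uniform measure on a closed manifold does.

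Our constant $\varepsilon$ comes from compactness and is not explicit. We have also not described all the stable measures when $1\le\alpha\le q-2$.

## Appendix A. The scaling limit of $\Phi_n$

We show that, uniformly for $x$ and $u$ in compact sets,
$$
n^{-q}\Phi_n(x,x+u/n)\to\phi(u).\tag{A.1}
$$
Mehler's formula states that, for $0<w<1$,
$$
\sum_kw^{|k|_1}\psi_k(x)\psi_k(y)=\big(\pi(1-w^2)\big)^{-q/2}\exp\Big(-\frac{1+w}{4(1-w)}|x-y|^2-\frac{1-w}{4(1+w)}|x+y|^2\Big).
$$
Take $w=e^{-j/n^2}$ with $j\ge1$. For $G(s)=e^{-js}$, we obtain the locally uniform limit
$$
n^{-q}\sum_kG\Big(\frac{|k|_1}{n^2}\Big)\psi_k(x)\psi_k\Big(x+\frac un\Big)\to(2\pi)^{-q}\int G\Big(\frac{|\xi|^2}2\Big)e^{i\xi\cdot u}\,d\xi.\tag{A.2}
$$
Given $\tau>0$, the Weierstrass theorem in the variable $e^{-s}$ provides a linear combination $G$ of these exponentials with $|H(\sqrt s)-G(s)|\le\tau e^{-s}$ on $[0,\infty)$. By the Cauchy–Schwarz inequality and Mehler's formula on the diagonal, replacing $G(s)$ by $H(\sqrt s)$ changes the left side of (A.2) by at most $c\tau$. The right side also changes by at most $c\tau$. This proves (A.1).
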